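# Distributions with Star-Shaped Projections

Claude

*Autonomous unpublished manuscript*

**Abstract:** A scatter plot shows a two-dimensional projection of a distribution. We ask which distributions on $\mathbb R^d$ have only star-shaped projections. Let $2\le k<d$, and suppose that every $k$-dimensional linear image of a random vector has a star-shaped density which is centred at the image of one fixed point and has a continuous Minkowski functional and an integrable generator. Contours and generators may vary arbitrarily with the projection, and no convexity, differentiability or joint density is assumed. We prove that, after rescaling, the contour bodies are the projections of a single ellipsoid and all generators coincide. The ellipsoid need not be centred at the fixed point: non-concentric elliptically contoured distributions occur in every dimension. If in addition the contours are symmetric, or the joint distribution is star-shaped about the same point, then the distribution is elliptically contoured. In the symmetric case no assumption on the centres is needed.

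**Keywords:** star-shaped distributions; non-concentric elliptically contoured distributions; marginal distributions; characterization of ellipsoids; X-ray transform

**AMS Subject Classification:** 60E05; 62H05; 52A30; 44A12

## 1. Introduction

Elliptically contoured distributions owe much of their usefulness to closure under linear maps, see [1,2]. Star-shaped distributions replace the ellipsoid by an arbitrary star body. Their theory was developed by Fernández, Osiewalski and Steel [3], by Kamiya, Takemura and Kuriki [4], and by Richter [5], who also introduced non-concentric elliptical contours. Estimators were constructed by Liebscher and Richter [6], by Kamiya [7], and by Xu and Samworth [8].

Liebscher and Richter motivate the model by the appearance of scatter plots, and they fit a planar star-shaped density to a pair of stock indices. A scatter plot of multivariate data shows only a projection, however. Whoever accepts a star-shaped model for a pair of indices may wish to use one for every pair of portfolios. Which joint distributions permit this?

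We know of no earlier answer. Related results start from other hypotheses. Eaton [9] characterized spherical distributions through conditional expectations. Fraiman, Moreno and Ransford [10] showed that finitely many projections determine a distribution already known to be elliptical. A convex body whose $k$-dimensional projections, $k\ge2$, are all ellipsoids is an ellipsoid, see [11], and Montejano [12] studied bodies whose projections are affinely equivalent. Meyer, Reisner and Schmuckenschläger [13] characterized ellipsoids among symmetric convex bodies by the level sets of the volume of intersection with a translate. In our problem, no shape is prescribed for any projection, and no relation between different shapes is assumed.

The main goal of this paper is to determine the possible contours when the projections have a common centre and integrable generators. They turn out to be exactly the ellipsoids, concentric or not. The non-concentric elliptically contoured distributions, one example among many in Section 2 of [6], are thereby singled out. The proof compares the mass and the first moment of the distribution on half-planes through the centre. Differentiating these two quantities yields a quadratic equation for the contour.

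Section 2 introduces the distribution classes. Section 3 contains the results, followed by applications and examples. The proofs are given in Section 4.

## 2. The Distribution Classes

### 2.1. Star-Shaped Distributions

A *star body* in $\mathbb R^k$ is a set $K=\{y:h_K(y)\le1\}$ whose Minkowski functional $h_K$ is continuous, positively homogeneous of degree one, and positive off the origin. A *generator* in dimension $k$ is a Borel function $g\ge0$ with

$$\int_0^\infty r^{k-1}g(r)\,dr=1,\qquad \int_0^1 g(r)\,dr<\infty. \tag{1}$$

The second condition holds whenever $g$ is bounded near zero. The *star-shaped density* with centre $m$ is

$$\varphi_{g,K,m}(y)=\frac{g(h_K(y-m))}{k\operatorname{vol}(K)},\qquad y\in\mathbb R^k. \tag{2}$$

In polar coordinates, a vector $Y$ with this density has the representation (cf. [4,5])

$$Y\overset d=m+RU,\qquad U=\Theta/h_K(\Theta). \tag{3}$$

Here $R$ and $\Theta$ are independent, $R$ has density $r^{k-1}g(r)$, and $\Theta$ has a density proportional to $h_K^{-k}$ on the unit sphere. Given the centre, the distribution therefore determines $K$ up to a dilation, which can be compensated by rescaling $g$. The uniform distribution on $K$ corresponds to $g=k\mathbf 1_{[0,1]}$. If $M$ is invertible, then $MY$ has density $\varphi_{g,MK,Mm}$.

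### 2.2. Non-Concentric Elliptical Contours

Let $B$ be the Euclidean unit ball. An ellipsoid with the origin in its interior has the form $L=e+\Sigma^{1/2}B$, where $\Sigma$ is positive definite and $e^T\Sigma^{-1}e<1$. Its support function is

$$\max_{x\in L}\langle\xi,x\rangle=\langle e,\xi\rangle+\sqrt{\xi^T\Sigma\xi}. \tag{4}$$

The density $\varphi_{g,L,m}$ is constant on the surfaces $m+r\,\partial L$, whose centres are $m+re$. For $e\ne0$ it is called *non-concentric elliptically contoured* [5,6]. If $A$ has full row rank, then $AL$ is the ellipsoid with parameters $Ae$ and $A\Sigma A^T$.

The unqualified term *elliptically contoured* keeps its usual meaning: the characteristic function has the form $\exp(i\langle\mu,\xi\rangle)\,\phi(\xi^T\Sigma\xi)$.

## 3. Characterization by Projections

### 3.1. Projections with a Common Centre

Let $X$ be a random vector in $\mathbb R^d$, and let $\mu\in\mathbb R^d$.

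**Assumption 1.** *For every $k\times d$ matrix $A$ of rank $k$, there are a star body $K_A$ and a generator $g_A$ such that $AX$ has density $\varphi_{g_A,K_A,A\mu}$.*

Nothing is required of the dependence of $K_A$ and $g_A$ on $A$. The vector $X$ need not have a density or any moment of positive order. Polyhedral and non-convex contours are allowed.

**Theorem 1.** *Suppose that Assumption 1 is satisfied with $2\le k<d$. Then there are an ellipsoid $L\subset\mathbb R^d$, with the origin in its interior, and a generator $g$ such that $AX$ has density $\varphi_{g,AL,A\mu}$ for every $k\times d$ matrix $A$ of rank $k$.*

By the Cramér–Wold theorem, $\mu$, $L$ and $g$ determine the distribution of $X$. The next result shows that every ellipsoid occurs.

**Theorem 2.** *Let $2\le k<d$, let $L=e+\Sigma^{1/2}B\subset\mathbb R^d$ have the origin in its interior, and let $g$ be a generator in dimension $k$. A vector $X$ with the projections described in Theorem 1 exists in each of the following cases:*

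*(i) $g$ is completely monotone;*

*(ii) $g$ is non-increasing and $d\le k+2$.*

*For $g(r)=\exp(-r)/(k-1)!$ one can take $X=\mu+Ge+\sqrt G\,Z$, with independent $G\sim\chi^2_{k+1}$ and $Z\sim\mathcal N(0,\Sigma-ee^T)$.*

The ingredients of Theorem 2 are classical. The last vector has a generalized asymmetric Laplace, or variance-gamma, distribution [14]. Part (ii) rests on Archimedes' theorem on projections of a sphere. We do not determine all generators that are possible for given $d$, $k$ and $L$.

### 3.2. Conditions Ensuring Elliptical Symmetry

The estimation theory in [6] concerns bodies with $K=-K$. For such bodies the common centre need not be postulated.

**Theorem 3.** *Let $2\le k<d$. Suppose that, for every $k\times d$ matrix $A$ of rank $k$, the vector $AX$ has a density $\varphi_{g_A,K_A,m_A}$ with $K_A=-K_A$ and an arbitrary centre $m_A$. Then $X$ is elliptically contoured.*

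Non-concentric contours also disappear if star-shapedness is required in two different dimensions.

**Theorem 4.** *Suppose that Assumption 1 holds, with the same $\mu$, in two dimensions $k$ and $k'$, where $2\le k<k'\le d$. Then $X$ is elliptically contoured about $\mu$.*

The case $k=2$, $k'=d$ says that a star-shaped distribution in dimension $d\ge3$ is elliptically contoured if all its planar projections are star-shaped about the projected centre.

### 3.3. Applications and Examples

Assumption 1 appears to leave one unknown contour and one unknown generator for each projection. Theorem 1 reduces these to finitely many parameters and one univariate function. This is the type of structure exploited by the semiparametric estimators of [6]. If the common radius $R$ has a finite second moment, then

$$\mathbb EX=\mu+\frac{k+1}{k}(\mathbb ER)\,e,\qquad 
\mathbb E(X-\mu)(X-\mu)^T=\frac{\mathbb ER^2}{k}\big(\Sigma+(k+2)ee^T\big). \tag{5}$$

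These formulas follow from (3) by comparing each projection with the uniform distribution on $AL$.

**Example 1.** The planar class in Section 2.2 of [6] has, up to rotation and scaling,

$$h_K(x,y)=\frac{x^2+(1+c)y^2}{\sqrt{x^2+y^2}},\qquad c>-1.$$

The body is symmetric, and $h_K^2$ is a quadratic form only for $c=0$. For $c\ne0$, this bivariate model is therefore not a marginal of any distribution in dimension $d\ge3$ satisfying Assumption 1 with $k=2$.

**Example 2.** An open set of projections does not suffice in Theorem 1. Let $V$ be uniform on an arbitrary convex body $K\subset\mathbb R^k$, and let $T$ be an independent gamma variable with shape $k+1$ and scale one. Put $X=T(V,1)$. For $b$ in the interior of $K$, the projection $(y,t)\mapsto y-tb$ sends $X$ to $T(V-b)$. The density of this vector is proportional to $\exp(-h_{K-b})$.

The condition $k\ge2$ is also needed, since every centrally symmetric density has star-shaped univariate marginals.

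**Example 3.** Moving centres bring a new phenomenon. Let $X$ be uniform on a simplex $\Delta\subset\mathbb R^{k+1}$, and let the kernel of $A$ be spanned by a vector $u$ parallel to no facet. Translation by $u$ changes the barycentric coordinates by numbers $\delta_i\ne0$. Scale $u$ so that their negative parts $\delta_i^-$ sum to one, and let $p$ have coordinates $\delta_i^-$. Then

$$\Delta\cap(\Delta-tu)=tp+(1-t)\Delta,\qquad 0\le t\le1,$$

a property of simplices familiar from Rogers and Shephard [15]. The density of $AX$ is proportional to the chord length in direction $u$, hence to $(1-h_{A\Delta-Ap}(y-Ap))_+$. The point $Ap$ is interior to $A\Delta$, because $p+u/2$ is interior to $\Delta$.

Thus almost every projection is star-shaped with polyhedral contours, about a centre that moves with $u$. The case of asymmetric contours with unrestricted centres is left open here.

## 4. Proofs

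We take $\mu=0$ and write $\pi_E$ for the orthogonal projection onto a subspace $E$. A *plane* is a two-dimensional linear subspace. Assumption 1 says that, for each $k$-dimensional $E$, we have $\pi_EX\overset d=R_EU_E$ as in (3), with a star body $K_E\subset E$. The symbol $t_+^s$ means $t^s\mathbf 1\{t>0\}$, also when $s=0$.

We use two standard results.

**(B)** *Baire's theorem.* Finitely many real functions on a manifold, each a pointwise limit of a sequence of continuous functions, have a dense set of common continuity points.

**(S)** *Slicing* ([16], Section 3.11). Let $f$ have bounded variation (BV) on an open set, and let $v\ne0$. Then $f$ is BV on almost every line parallel to $v$. The measures $\partial_vf$ and $|\partial_vf|$ are obtained by integrating over these lines the one-dimensional derivatives and their total variations.

### 4.1. Identifying the Convex Hulls

**Lemma 1.** *Let Assumption 1 hold with $2\le k\le d$. There is a convex body $L$, with the origin in its interior, such that the bodies $K_E$ can be rescaled to satisfy $\operatorname{conv}K_E=\pi_EL$. Up to dilation, $L$ depends only on the distribution of $X$ and not on $k$.*

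**Proof.** For $0\ne\xi\in E$, put $M_E(\xi,s)=\mathbb E\langle\xi,U_E\rangle_+^s$. By (3), this function is holomorphic for $\operatorname{Re}s>-1$ and positive for real $s>-1$. For imaginary $s$,

$$\mathbb E\langle\xi,X\rangle_+^s=\mathbb ER_E^s\;M_E(\xi,s). \tag{6}$$

Any two nonzero vectors $\xi,\eta$ lie in some $E$. The ratio

$$\gamma(\xi,\eta;s)=\frac{\mathbb E\langle\xi,X\rangle_+^s}{\mathbb E\langle\eta,X\rangle_+^s},$$

defined for small imaginary $s$, thus has the meromorphic continuation $M_E(\xi,s)/M_E(\eta,s)$. By uniqueness, the continuation depends only on the distribution of $X$, and it satisfies $\gamma(\xi,\eta;s)\gamma(\eta,\zeta;s)=\gamma(\xi,\zeta;s)$.

The support of $U_E$ is $\partial K_E$. Hence $M_E(\xi,s)^{1/s}$ tends to the support function of $K_E$ as $s\to+\infty$. Fix $\xi_0\ne0$ and set

$$w(\xi)=\lim_{s\to+\infty}\gamma(\xi,\xi_0;s)^{1/s},\qquad w(0)=0.$$

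On each $E$, the function $w$ is a positive multiple of the support function of $K_E$. Since $k\ge2$, it is sublinear on $\mathbb R^d$, and it is positive off the origin. It is the support function of the required body $L$. □

### 4.2. Proving Identities for Half-Plane Integrals

In Sections 4.2 and 4.3, Assumption 1 holds with $d=k+1\ge3$.

For $u\ne0$, write $P_u=\pi_{u^\perp}$ and $K_u=K_{u^\perp}$, and let $h_u$ be the Minkowski functional of $K_u$. Absorbing the normalizing constant into the generator, write the density of $P_uX$ as $p_u=g_u\circ h_u$. By (1), the numbers

$$c_N(u)=\int_0^\infty r^{N-1}g_u(r)\,dr,\qquad N=1,2,$$

are finite and positive. For linearly independent $u,v$, define

$$\psi_N(u,v)=\frac1{|u|}\int_0^\infty r^{N-1}p_u(rP_uv)\,dr=\frac{c_N(u)}{|u|\,h_u(P_uv)^N}. \tag{7}$$

Put $a=\psi_1$ and $\sigma(u)=|u|c_2(u)/c_1(u)^2$, with $\sigma(0)=0$. Then

$$\psi_2(u,v)=\sigma(u)\,a(u,v)^2. \tag{8}$$

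The function $\sigma$ is even, homogeneous of degree one, and positive off the origin. For fixed $u$, the function $a(u,\cdot)$ is continuous off $\mathbb Ru$. The points $a(u,v)v$ with $0\ne v\in u^\perp$ form the boundary of a dilate of $K_u$.

In an oriented plane $\Pi$, let $u^*$ denote the rotation of $u$ through a right angle.

**Lemma 2.** *The function $a$ is Borel measurable, and $\sigma$ is continuous. On every oriented plane $\Pi$ there are a linear form $\ell_\Pi$ and a constant $\alpha_\Pi>0$ such that $|\ell_\Pi|<\sigma$ off the origin, $\nu_\Pi=\sigma+\ell_\Pi^2/\sigma$ is a norm, and*

$$a(u,v)=\frac{\alpha_\Pi}{2\langle u^*,v\rangle}\Big(1+\frac{\ell_\Pi(u)}{\sigma(u)}\Big),\qquad 
\sigma=\frac{\nu_\Pi+\sqrt{\nu_\Pi^2-4\ell_\Pi^2}}2 \tag{9}$$

*for $u,v\in\Pi$ with $\langle u^*,v\rangle>0$.*

**Proof.** Let $\kappa$ be a continuous, radial, compactly supported probability density on $\mathbb R^{k-1}$, and put $\kappa_\varepsilon(z)=\varepsilon^{1-k}\kappa(z/\varepsilon)$. We first show that, for orthonormal $u,v$ spanning $\Pi$,

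$$\psi_N(u,v)=\lim_{\varepsilon\downarrow0}\mathbb E\big[\kappa_\varepsilon(\pi_{\Pi^\perp}X)\,\langle v,X\rangle_+^{N-1}\big],\qquad N=1,2. \tag{10}$$

The expectation equals

$$\int_{\Pi^\perp}\int_0^\infty\kappa_\varepsilon(z)\,y^{N-1}g_u(h_u(yv+z))\,dy\,dz.$$

Set $H(\zeta)=h_u(v+\zeta)$ and substitute $z=y\zeta$, $r=yH(\zeta)$. The integral becomes

$$\int_0^\infty r^{N-1}g_u(r)J(\varepsilon/r)\,dr,\qquad 
J(\delta)=\int_{\Pi^\perp}\kappa_\delta\Big(\frac{\zeta}{H(\zeta)}\Big)H(\zeta)^{1-k-N}\,d\zeta.$$

Since $H(\zeta)$ is comparable to $1+|\zeta|$, we have $J(\delta)\le C\delta^{1-k}$. For small $\delta$, the integrand of $J$ is supported in $|\zeta|\le C\delta$. Rescaling $\zeta$ by $\delta$ and using the continuity of $H$ gives $J(\delta)\to H(0)^{-N}$. So $J$ is bounded, and dominated convergence proves (10).

The vector $X$ gives probability zero to every hyperplane. For $N=1$, the expectation in (10) is therefore continuous in the orthonormal pair $(u,v)$. Together with the scaling in (7), this shows that $a$ is Borel measurable.

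For $0\ne u\in\Pi$, put $a_\Pi(u)=a(u/|u|,u^*/|u|)$. By (7), $a(u,v)=a_\Pi(u)/\langle u^*,v\rangle$. By (10) with $N=1$, the sum $a_\Pi(u)+a_\Pi(-u)$ is a constant $\alpha_\Pi$. Write

$$a_\Pi(\pm u)=\tfrac12\alpha_\Pi(1\pm\tau(u)),\qquad |\tau|<1.$$

Now apply (8) and (10) with $N=2$ to $u$ and $-u$. Subtracting and adding gives

$$\alpha_\Pi^2\,\sigma\tau=\lim_{\varepsilon\downarrow0}\mathbb E\big[\kappa_\varepsilon(\pi_{\Pi^\perp}X)\langle u^*,X\rangle\big],$$

$$\tfrac12\alpha_\Pi^2\,\sigma(1+\tau^2)=\lim_{\varepsilon\downarrow0}\mathbb E\big[\kappa_\varepsilon(\pi_{\Pi^\perp}X)\,|\langle u^*,X\rangle|\big].$$

Thus $\ell_\Pi=\sigma\tau$ is linear and $\nu_\Pi=\sigma(1+\tau^2)$ is a norm. Since $\nu_\Pi^2-4\ell_\Pi^2=\sigma^2(1-\tau^2)^2$, we obtain (9).

Finally, $\sigma\le\nu_\Pi\le2\sigma$ implies $\sigma(u+u')\le2\sigma(u)+2\sigma(u')$ for all $u,u'\in\mathbb R^d$. Expansion in a basis gives $\sigma(u)\le C|u|$. Hence $\nu_\Pi$ and $\ell_\Pi$ are Lipschitz, uniformly in $\Pi$. By (9), $\sigma$ is Hölder continuous of order $1/2$ on all great circles with one constant, and so it is continuous. □

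Consider a line $t\mapsto u+tv$ not passing through the origin. Along it, $\langle u^*,v\rangle$ is constant, $\ell_\Pi$ is affine, and $\nu_\Pi$ is convex with $\nu_\Pi>2|\ell_\Pi|$. By (9), the restrictions of $\sigma$ and $a(\cdot,v)$ are locally Lipschitz, with derivatives that are locally BV. The restriction of $\sigma a(\cdot,v)^2$ is a positive multiple of $\nu_\Pi+2\ell_\Pi$, so it is convex.

The next lemma says that certain derivatives in direction $v$ do not depend on $v$. It is an elementary relative of John's compatibility conditions for the X-ray transform [17].

**Lemma 3.** *There are Radon measures $m_1$ (signed) and $m_2$ (nonnegative) on $\mathbb R^d\setminus\{0\}$ with the following property. For almost every $v$, the functions $\psi_N(\cdot,v)$ are locally integrable on $\mathbb R^d\setminus\mathbb Rv$ and satisfy there, in the sense of distributions,*

$$\partial_va(\cdot,v)=-m_1,\qquad \partial_v^2\big(\sigma a(\cdot,v)^2\big)=m_2. \tag{11}$$

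**Proof.** Condition (1) and $|X|\ge|P_uX|$ give $\mathbb E|X|^{N-k}<\infty$ for $N=1,2$. We can therefore define $m_N$ by

$$\int\chi\,dm_N=\mathbb E\int_{\mathbb R}t^N|t|^{-d}\chi(X/t)\,dt,\qquad \chi\in C_c(\mathbb R^d\setminus\{0\}).$$

Let $\phi(u,v)$ be smooth, with compact support in the set of linearly independent pairs. For $(r,t)\ne0$, let $\phi_{r,t}$ be the density of the image of $\phi\,du\,dv$ under $(u,v)\mapsto rv+tu$. The function $\phi_{r,t}(x)$ is jointly continuous, and it vanishes unless $|(r,t)|$ is comparable to $|x|$. Hence

$$T_N\phi(x)=\int_0^\infty\!\int_{\mathbb R}r^{N-1}\phi_{r,t}(x)\,dt\,dr$$

is continuous off the origin and homogeneous of degree $N-k$.

The definition of $p_u$ gives $|u|^{-1}\int\chi(y)p_u(P_uy)\,dy=\mathbb E\int\chi(X-tu)\,dt$. Inserting this into (7) and using Fubini's theorem, we get

$$\iint\phi\,\psi_N\,du\,dv=\mathbb E\,T_N\phi(X). \tag{12}$$

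Taking $\phi\ge0$ first shows that $\psi_N$ is locally integrable.

Let $D=\langle v,\nabla_u\rangle$ and $\bar\phi(u)=\int\phi(u,v)\,dv$. We claim that

$$T_N(D^N\phi)(x)=\int_{\mathbb R}t^N|t|^{-d}\bar\phi(x/t)\,dt,\qquad x\ne0. \tag{13}$$

Both sides are continuous, so it suffices to integrate them against $f\in C_c^\infty(\mathbb R^d\setminus\{0\})$. We have $\int f\,T_N\phi=\iint\phi\,\psi_N^f$, where

$$\psi_N^f(u,v)=\iint r_+^{N-1}f(rv+tu)\,dr\,dt.$$

A shift of $r$ gives

$$\psi_N^f(u+\varepsilon v,v)=\iint(r-\varepsilon t)_+^{N-1}f(rv+tu)\,dr\,dt.$$

Consequently $D^N\psi_N^f=(-1)^N\int t^Nf(tu)\,dt$ for $N=1,2$. Integration by parts proves (13).

By (12) and (13), $D^N\psi_N=(-1)^Nm_N\otimes dv$. Test this identity with products of a function of $v$ and a function of $u$ from a countable dense family. In view of (8), we obtain (11) for almost every $v$. □

### 4.3. Proving That the Contours Are Quadrics

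We first obtain enough regularity to expand the second derivative in (11).

**Lemma 4.** *There is a dense set of planes $\Pi_0$ with the following property. Every $u_0\in\Pi_0\setminus\{0\}$ is the centre of an open ball $W$, with $0\notin\overline W$, on which $\sigma$ is Lipschitz, $\nabla^2\sigma$ is a finite measure, and $m_1$ has a bounded BV density $\omega$.*

**Proof.** Near any given plane, choose an oriented orthonormal frame $b_1(\Pi),b_2(\Pi)$ continuously. By (10), the four functions $a_\Pi(\pm b_i(\Pi))$ are pointwise limits of continuous functions of $\Pi$. By (B), their common continuity points are dense. Let $\Pi_0$ be one of them.

Then $\alpha_\Pi$ and $\ell_\Pi(b_i(\Pi))$ are continuous at $\Pi_0$. Since $\ell_\Pi$ is linear and $\sigma$ is continuous, there are $c,C>0$ such that

$$\alpha_\Pi\le C,\qquad |\ell_\Pi|\le(1-c)\sigma\ \text{ on }\Pi$$

for all $\Pi$ near $\Pi_0$. Choose balls $W$ about $u_0$ and $W'$ about $u_0^*$ so small that every pair $(u,v)\in W\times W'$ spans such a plane, with $\langle u^*,v\rangle$ bounded away from zero.

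On each segment $W\cap(u+\mathbb Rv)$, the functions $\nu_\Pi$ and $\ell_\Pi$ are uniformly bounded and Lipschitz. They are convex and affine, respectively, and $\nu_\Pi^2-4\ell_\Pi^2$ is bounded away from zero. By (9), the derivatives of $\sigma$ and $a(\cdot,v)$ along these segments have uniformly bounded size and total variation.

Fubini's theorem now shows, for each $v\in W'$, that $\partial_v\sigma$ and $\partial_va(\cdot,v)$ are bounded on $W$, and that $\partial_v^2\sigma$ and $\partial_v^2a(\cdot,v)$ are finite measures there. The vectors $v\in W'$ span $\mathbb R^d$, and the matrices $vv^T$ span the symmetric matrices. This proves the assertions about $\sigma$. Applying the first identity in (11) to $d$ independent admissible vectors in $W'$ proves the assertion about $m_1$. □

Let $S$ be the set of all $u\ne0$ for which $K_u$ is an ellipsoid.

**Lemma 5.** *Let $W$ be as in Lemma 4. There are a finite nonnegative measure $\Lambda$ on $W$ and a matrix function $Q$ such that $\nabla^2\sigma=Q\Lambda$ and, for $\Lambda$-almost every $u$, we have $u\in S$ and $\operatorname{rank}Q(u)\ge2$.*

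**Proof.** Let $\Lambda$ be the total variation of the vector measure

$$\big(\nabla^2\sigma,\ -2\sigma^{-1}\nabla(\sigma^2\omega),\ 2\sigma\omega^2\,du-m_2\big).$$

Denote its density with respect to $\Lambda$ by $(Q,q,q_0)$. This triple is nonzero $\Lambda$-almost everywhere.

Fix $v$ for which (11) holds, and use primes for derivatives along the lines $t\mapsto u+tv$. On almost every such line, $a'=-\omega$ almost everywhere in $W$. The one-dimensional product rule for a Lipschitz function and a BV function gives the identity of measures

$$(\sigma a^2)''=a^2\sigma''-2a\,\sigma^{-1}(\sigma^2\omega)'+2\sigma\omega^2\,dt. \tag{14}$$

Integrate (14) over the lines. The nonnegative measures on the left integrate to $m_2$, by (11) and Fubini's theorem. On the right, apply (S) to $\partial_v\sigma$ and $\sigma^2\omega$, restricting to Borel sets on which $a(\cdot,v)$ is bounded. Countably many such sets cover $W\setminus\mathbb Rv$. It follows that

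$$a(u,v)^2\langle Q(u)v,v\rangle+a(u,v)\langle q(u),v\rangle+q_0(u)=0 \tag{15}$$

for $\Lambda$-almost every $u\in W\setminus\mathbb Rv$.

Let $v$ run through a countable dense set of admissible vectors. For each fixed $u$, the function $a(u,\cdot)$ is continuous. Hence, for $\Lambda$-almost every $u$, Equation (15) holds for all $v\notin\mathbb Ru$.

Fix such a $u$ with $(Q,q,q_0)\ne0$. For $v\notin\mathbb Ru$, the polynomial

$$t\mapsto t^2\langle Qv,v\rangle+t\langle q,v\rangle+q_0$$

has the roots $a(u,v)>0$ and $-a(u,-v)<0$. If $q_0$ were zero, it would have three roots for every such $v$, which forces $Q=0$ and $q=0$. So $q_0\ne0$, and

$$\langle Qv,v\rangle=-\frac{q_0}{a(u,v)\,a(u,-v)}.$$

Thus $Q/q_0$ is negative definite on $u^\perp$, and $\operatorname{rank}Q\ge k\ge2$. The ellipsoid

$$\{y\in u^\perp:\ 1+(\langle Qy,y\rangle+\langle q,y\rangle)/q_0\ge0\}$$

has the boundary points $a(u,v)v$, so it is a dilate of $K_u$. □

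Lemma 5 gives no information where $\Lambda$ vanishes. We show next that it nevertheless supplies enough directions.

**Lemma 6.** *Let $\mathcal H$ be a finite union of hyperplanes through the origin. Every plane contains a nonzero point of the closure of $S\setminus\mathcal H$.*

**Proof.** The set $S\setminus\mathcal H$ is a cone. By compactness of the unit sphere, it suffices to treat the planes $\Pi_0$ of Lemma 4. Suppose that the assertion fails for $\Pi_0$. Then every $u_0\in\Pi_0\setminus\{0\}$ has a ball $W$ as in Lemma 4 which is disjoint from $S\setminus\mathcal H$.

By Lemma 5, $\Lambda$ is concentrated on $\mathcal H$. Therefore $\nabla\sigma$ is constant on each of the finitely many cells of $W\setminus\mathcal H$. Its derivative $\nabla^2\sigma$ is a sum over the facets of terms

$$(\text{jump of }\nabla\sigma)\otimes(\text{unit normal})\times(\text{surface measure}).$$

Hence $\operatorname{rank}Q\le1$ holds $\Lambda$-almost everywhere. Lemma 5 forces $\Lambda=0$, so $\sigma$ is affine on $W$.

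The set $\Pi_0\setminus\{0\}$ is connected. Thus $\sigma$ is affine on it, and by homogeneity linear. This contradicts its positivity. □

**Lemma 7.** *For $d=k+1$, the body $L$ of Lemma 1 is an ellipsoid.*

**Proof.** With $w$ the support function of $L$, put

$$f_1(\xi)=\tfrac12\big(w(\xi)-w(-\xi)\big),\qquad f_2(\xi)=\tfrac14\big(w(\xi)+w(-\xi)\big)^2.$$

By (4), it suffices to show that $f_j$ is a homogeneous polynomial of degree $j$. By Lemma 1, this is true on $u^\perp$ for every $u\in S$.

Lemma 6 shows that $S$ lies in no hyperplane, so $S$ contains a basis $u_1,\dots,u_d$. In the coordinates $\xi_i=\langle\xi,u_i\rangle$, the function $f_j$ is a polynomial on each coordinate hyperplane. Since $d\ge3$, every monomial of degree at most two omits a variable. Its coefficient is determined by the restriction of $f_j$ to the coordinate subspace of its own variables. There is therefore one homogeneous polynomial $F_j$ of degree $j$ that agrees with $f_j$ on all the hyperplanes $u_i^\perp$.

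Let $\mathcal H$ be the union of the hyperplanes spanned by $d-1$ of the $u_i$, and let $u\in S\setminus\mathcal H$. On $u^\perp$, the difference $f_j-F_j$ is a polynomial of degree at most two. It vanishes on the $d\ge3$ distinct hyperplanes $u^\perp\cap u_i^\perp$ of $u^\perp$, and hence on all of $u^\perp$. By continuity, the same holds for every nonzero $u$ in the closure of $S\setminus\mathcal H$.

For any $\xi$, the space $\xi^\perp$ contains a plane. By Lemma 6, it contains such a vector $u$. Thus $f_j(\xi)=F_j(\xi)$. □

### 4.4. Proving the Characterization Theorems

**Proof of Theorem 1.** Let $d>k$ be arbitrary, and take $L$ from Lemma 1. For every $(k+1)$-dimensional subspace $F$, Lemma 7 applied to $\pi_FX$ shows that $\pi_FL$ is an ellipsoid. The functions $f_1,f_2$ formed from $L$ are therefore linear and quadratic, respectively, on every plane. So $f_1$ is linear on $\mathbb R^d$, and the norm $\sqrt{f_2}$ satisfies the parallelogram law. Hence $L$ is an ellipsoid.

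Every boundary point of the ellipsoid $\pi_EL=\operatorname{conv}K_E$ is extreme and thus belongs to $K_E$. Since $K_E$ is star-shaped, $K_E=\pi_EL$. Equivalently, we may take $K_A=AL$ for every $A$.

It remains to compare the generators. After an invertible linear map, assume $L=e+B$ with $|e|<1$. Let $\beta_k$ be one coordinate of a uniform vector in the $k$-dimensional unit ball. Apply (3) to the uniform distribution on $\pi_EL$, whose radius has $s$-th moment $k/(k+s)$. For unit $\xi\in E$ we obtain

$$M_E(\xi,s)=\frac{k+s}{k}\,\mathbb E\big(\langle\xi,e\rangle+\beta_k\big)_+^s. \tag{16}$$

The right side does not depend on $E$, and its zeros are isolated. If $E\cap E'\ne\{0\}$, then (6) and continuity give $\mathbb ER_E^s=\mathbb ER_{E'}^s$ for all imaginary $s$. Thus $R_E\overset d=R_{E'}$. Since $k\ge2$, any two $k$-dimensional subspaces both meet a third one nontrivially. All radii therefore have the same distribution. □

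**Proof of Theorem 3.** Each $\pi_EX$ is centrally symmetric about its centre $m_E$. For $\xi\in E$, the variable $\langle\xi,X\rangle$ is symmetric about $\langle\xi,m_E\rangle$. A probability distribution has at most one centre of symmetry, so this number does not depend on $E$. As a function of $\xi$ it is linear on every plane, and hence equals $\langle\xi,\mu\rangle$ for some $\mu$. Thus $m_E=\pi_E\mu$, and Theorem 1 applies.

All $\pi_EL$ are symmetric about the origin, so $L=\Sigma^{1/2}B$. The $k$-dimensional orthogonal projections of $\Sigma^{-1/2}(X-\mu)$ then have the same spherical distribution. The characteristic function of this vector is therefore radial. □

**Proof of Theorem 4.** By Lemma 1, the same body $L$ serves for $k$ and $k'$. By Theorem 1 it is an ellipsoid, and we may assume $L=e+B$. The argument with extreme points gives $K_E=\pi_EL$ in dimension $k'$ too.

Suppose that $e\ne0$, and take $\xi=e/|e|$. Formulas (6) and (16) at $s=0$, used in both dimensions, give

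$$\mathbb P(\beta_k>-|e|)=\mathbb P(\langle\xi,X\rangle>0)=\mathbb P(\beta_{k'}>-|e|).$$

The density of $\beta_k$ is proportional to $(1-t^2)^{(k-1)/2}$ on $(-1,1)$. The ratio of the densities of $|\beta_{k'}|$ and $|\beta_k|$ is strictly decreasing. Since $0<|e|<1$, it follows that $\mathbb P(|\beta_{k'}|<|e|)>\mathbb P(|\beta_k|<|e|)$, which contradicts the display. Hence $e=0$, and we conclude as in Theorem 3. □

### 4.5. Proving Existence

**Proof of Theorem 2.** (i) Consider $X=Ge+\sqrt G\,Z$. The vector $AX$ has the same form, with parameters $Ae$ and $A\Sigma A^T$. It therefore suffices to compute the density of such a vector in $\mathbb R^k$.

The matrix $C=\Sigma-ee^T$ is positive definite. Put $b=1+e^TC^{-1}e$. Conditioning on $G$ shows that the density is proportional to

$$\exp(e^TC^{-1}y)\int_0^\infty t^{-1/2}\exp\Big(-\frac{y^TC^{-1}y}{2t}-\frac{bt}2\Big)dt=\sqrt{\frac{2\pi}b}\,\exp(-h(y)),$$

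where $h(y)=\sqrt{b\,y^TC^{-1}y}-e^TC^{-1}y$. This is the support function of

$$\{\xi:\xi^TC\xi+2\langle e,\xi\rangle\le1\}=\{\xi:\langle e,\xi\rangle+\sqrt{\xi^T\Sigma\xi}\le1\}.$$

By (4), this set is the polar body of $L$. Hence $h=h_L$, which settles the exponential generator.

By Bernstein's theorem, a completely monotone generator is a mixture of the functions $t^{-k}\exp(-r/t)/(k-1)!$, $t>0$. By (1), the mixing measure is a probability measure. Multiplying $X$ by an independent variable with this distribution proves (i).

(ii) By linear invariance, assume $L=e+B$. Let $Y$ consist of the first $d$ coordinates of a uniform vector on the unit sphere of $\mathbb R^{k+2}$. Every $k$-dimensional orthogonal projection of that uniform vector is uniform on the unit ball, see [1]. So $\pi_E(e+Y)$ is uniform on $\pi_EL$.

Take $g$ right-continuous, and let $T$ be independent of $Y$ with distribution $-k^{-1}t^k\,dg(t)$ on $(0,\infty)$. This is a probability measure by (1). For $X=T(e+Y)$, the density of $\pi_EX$ at $y\ne0$ is

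$$\frac{\mathbb E\big[T^{-k}\mathbf 1\{T>h_{\pi_EL}(y)\}\big]}{\operatorname{vol}(\pi_EL)}=\frac{g(h_{\pi_EL}(y))}{k\operatorname{vol}(\pi_EL)},$$

as required. □
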